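# A SHORT PROOF OF THE $O(n^3L)$ BOUND FOR A LINEAR COMPLEMENTARITY PROBLEM USING A SEQUENCE

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of a theorem of Mizuno: a linear complementarity problem with a positive semi-definite matrix can be solved in $O(n^3L)$ arithmetic operations from any given interior feasible point whose complementary products lie between $2^{-O(L)}$ and $2^{O(L)}$. We follow a sequence of targets by primal Newton steps with a lazily updated diagonal matrix. One factorization controls positivity, the linearization error and the error in the diagonal together. A single update criterion then suffices, and the rank one updates are counted directly. An appendix gives short proofs for Mizuno's own iteration as well.

## 1. Introduction

Our aim is to simplify the proof of the $O(n^3L)$ bound of Mizuno [8]. Let $M$ be an $n\times n$ matrix, not necessarily symmetric, with $u^tMu\ge0$ for all $u\in R^n$, and let $b\in R^n$. We consider the following problem.

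**LCP** Find $(x,y)\ge 0$ such that $y=Mx+b$ and $x_iy_i=0$ for every $i$.

A point with $y=Mx+b$ is *feasible* if $(x,y)\ge0$ and *interior* if $(x,y)>0$. For integer data, $L$ denotes the input size. As in [8], we count exact arithmetic operations and comparisons.

Karmarkar [4] introduced rank one updates to lower the average cost of an interior point iteration. They led to $O(n^3L)$ methods that start near the central path, such as those of Gonzaga [2] for linear programming, Goldfarb and Liu [1] for convex quadratic programming, and Kojima, Mizuno, and Yoshise [5] for LCP. Mizuno [9] obtained $O(\sqrt nL)$ iterations from a much wider set of starting points by following a sequence of targets, and in [8] he added rank one updates. Later, Jansen, Roos, Terlaky, and Vial [3] gave a uniform analysis of target following for linear programming with exact Newton steps. Lee and Vempala [6] gave a short account of approximate steps near the central path of a linear program.

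The proof in [8] approximates both $x$ and $y$ under two update criteria. It estimates a step through three lemmas and counts the updates by a weighted potential and summation by parts. It also needs an extra condition on the smallest component of the targets. We avoid these by making two changes to the algorithm.

* We apply Newton's method to $Mx+b=v/x$, where $v$ is the target. Only the diagonal $v_i/x_i^2$ has to be approximated, and the new products $x_iy_i$ factor exactly.
* We measure the error of an iterate in the same weighted norm as the steps of the sequence. A constant relative accuracy in the diagonal is then enough, however unequal the components of $v$ are.

Several ingredients are borrowed. The sequence and its step condition come from [8, 9], the practice of centering first is standard in target following [3], and the counting argument is Karmarkar's [4]. Primal steps with an approximate diagonal appear in [1, 2]. The closest one-step analysis we know is that of Ma, Végh, and Vladu [7, Section 3.1], who use the factorization (5) below for a central target and an exact diagonal. Our contribution is to observe that it absorbs unequal targets and an outdated diagonal at the same time, which removes the special difficulties of [8].

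Section 2 describes the algorithm, and Section 3 proves its correctness. Section 4 counts the operations and constructs the sequence, which gives the main result, Theorem 3. We use no lemma of [8, 9] and no fast matrix multiplication. The Appendix is not needed for the main result. It reproves Theorems 1 and 5 of [8] for the original iteration with the original constants.

## 2. The algorithm

Products, quotients and other scalar functions of vectors are taken componentwise. We write $e=(1,\dots,1)^t$, $\|\cdot\|$ for the Euclidean norm, and $v_{\min}$, $v_{\max}$ for the extreme components of $v$. For $v>0$, define
$$\|g\|_v=\Big(\sum_{i=1}^n \frac{g_i^2}{v_i\,v_{\min}}\Big)^{1/2}.$$
The definition gives
$$\|g/v\|\le\|g\|_v\le\|g\|/v_{\min}. \tag{1}$$
If $\|u-v\|_v\le\alpha<1$, then $u\ge(1-\alpha)v$ by (1), and therefore
$$\|g\|_u\le\|g\|_v/(1-\alpha)\quad\text{for all } g. \tag{2}$$

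Let $(x^0,y^0)$ be an interior point. Positive vectors $v^0,\dots,v^m$ form an *$\alpha$-sequence* if
$$v^0=x^0y^0,\qquad \|v^{k+1}-v^k\|_{v^k}\le\alpha\quad(0\le k<m). \tag{3}$$
These are conditions (3) and (5) of [8], where $\alpha=0.2$. We use $\alpha=0.1$. This loses nothing: cutting each step of a $0.2$-sequence into three equal parts gives, by (2), steps of length at most $(0.2/3)/0.8<0.1$.

The algorithm takes a $0.1$-sequence and maintains a positive diagonal matrix $D=\mathrm{diag}(d)$ that approximates the diagonal
$$z^k=v^{k+1}/(x^k)^2 .$$

**Step 1:** Set $k=0$ and $d=z^0$. Compute $(M+D)^{-1}$.

**Step 2:** For each $i$ with $|d_i/z^k_i-1|>0.1$, reset $d_i=z_i^k$ and correct $(M+D)^{-1}$ by a rank one update.

**Step 3:** Compute
$$\Delta x=(M+D)^{-1}(v^{k+1}/x^k-y^k),\qquad x^{k+1}=x^k+\Delta x,\qquad y^{k+1}=y^k+M\Delta x .$$

**Step 4:** Increase $k$ by 1. Stop if $k=m$, and otherwise return to Step 2.

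Whenever $d>0$, we have $u^t(M+D)u>0$ for $u\ne0$. So every matrix in Steps 1 and 2 is invertible, and each update takes $O(n^2)$ operations by the Sherman–Morrison formula.

**Theorem 1.** *For any $0.1$-sequence, every $(x^k,y^k)$ is interior and*
$$\|x^ky^k-v^k\|_{v^k}\le0.1. \tag{4}$$
*Moreover, $\|x^{k+1}/x^k-e\|\le1/4$ for $0\le k<m$.*

## 3. Proof of Theorem 1

The initial point is interior and satisfies (4). Assume the same of $(x,y)=(x^k,y^k)$, and put
$$v=v^{k+1},\qquad g=v-xy,\qquad s=\Delta x/x,\qquad \kappa=dx^2/v .$$
Step 2 ensures $|\kappa_i-1|\le0.1$. By (3) and (4) we have $\|g\|_{v^k}\le0.2$, so (2) gives $\|g\|_v\le2/9$.

Step 3 says that $y^{k+1}=v/x-D\Delta x$. Thus
$$x^{k+1}=x\,(e+s),\qquad y^{k+1}=\frac vx\,(e-\kappa s). \tag{5}$$
Since $M$ is positive semi-definite,
$$0\le\Delta x^t(y^{k+1}-y)=s^tg-\sum_i\kappa_iv_is_i^2 .$$
Dividing by $v_{\min}$ and applying the Cauchy–Schwarz inequality, we get $0.9\,\|vs\|_v^2\le\|vs\|_v\|g\|_v$. With (1), this yields
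$$\|s\|\le\|vs\|_v\le\frac{10}{9}\cdot\frac29<\frac14 .$$
This is the last assertion of the theorem. It also shows that both vectors in (5) are positive, and Step 3 preserves $y=Mx+b$. Finally, multiplying the two equations in (5) gives
$$x^{k+1}y^{k+1}-v=vs\,(e-\kappa-\kappa s).$$
Each component of the last factor has absolute value at most $0.1+1.1/4=3/8$. Hence $\|x^{k+1}y^{k+1}-v\|_v\le3/32<0.1$. ∎

## 4. Computational complexity

**Theorem 2.** *For any $0.1$-sequence $v^0,\dots,v^m$, the algorithm makes at most $9\sqrt n\,m$ resets and uses $O(n^3+n^{2.5}m)$ arithmetic operations.*

*Proof:* For $\|t\|<1$ we have $\|\log(e+t)\|\le\|t\|/(1-\|t\|)$. So (1), (3) and Theorem 1 give, for $0\le k\le m-2$,
$$\|\log z^{k+1}-\log z^k\|\le\Big\|\log\frac{v^{k+2}}{v^{k+1}}\Big\|+2\Big\|\log\frac{x^{k+1}}{x^k}\Big\|\le\frac19+\frac23=\frac79 .$$
The total variation of $\log z_i^k$ over all iterations, summed over $i$, is therefore at most $\frac79\sqrt n\,m$.

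A reset of $d_i$ occurs only when $\log z_i^k$ has moved by more than $\log1.1>1/11$ since $d_i$ was last set. So there are at most $\frac{77}{9}\sqrt n\,m\le9\sqrt n\,m$ resets. Step 1 costs $O(n^3)$, each reset costs $O(n^2)$, and the rest of an iteration costs $O(n^2)$. ∎

To pass to an exact solution we use, as [8] does, the standard rounding result of [5]: *for integer data of input size $L$, a solution of LCP can be computed in $O(n^3)$ arithmetic operations from any feasible point with $x^ty<2^{-2L}$.*

**Theorem 3.** *Let $M$ be positive semi-definite and $K\ge1$. From a given interior point with $2^{-K}e\le x^0y^0\le2^Ke$, an interior point with $xy<2^{-K}e$ can be computed in $O(n^3K)$ arithmetic operations. In particular, for integer data, LCP can be solved in $O(n^3L)$ arithmetic operations from any given interior point with*
$$2^{-O(L)}e\le x^0y^0\le2^{O(L)}e .$$

*Proof:* Put $\theta=1/(10\lceil\sqrt n\rceil)$, $v^0=x^0y^0$ and $\mu_0=v^0_{\min}$. We build the sequence in two phases.

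(i) While $\mu_k<v^0_{\max}$, set $\mu_{k+1}=(1+\theta)\mu_k$ and $v^{k+1}=\max(v^0,\mu_{k+1}e)$. This phase ends with $v^k=\mu_ke$ and $\mu_k\le2^{K+1}$.

(ii) Then set $\mu_{k+1}=(1-\theta)\mu_k$ and $v^{k+1}=\mu_{k+1}e$, until $\mu_m\le2^{-K-1}$.

In both phases $v^k_{\min}=\mu_k$, and no component changes by more than $\theta\mu_k$ in step $k$. By (1), each step has length at most $\theta\sqrt n\le0.1$. So this is a $0.1$-sequence. It has $m=O(K/\theta)=O(\sqrt nK)$ steps and is computed in $O(nm)$ operations.

By Theorem 2 the algorithm uses $O(n^3K)$ operations. By (1) and (4), its output satisfies $x^my^m\le1.1\,v^m<2^{-K}e$.

For the last assertion, take $K=O(L)$ large enough to bound the initial products and to satisfy $K\ge3L$. Then $(x^m)^ty^m<n2^{-K}\le2^{-2L}$, and the rounding result applies. ∎

## 5. Conclusions

We have proved Mizuno's $O(n^3L)$ bound for the same problems and the same starting points as in [8]. After the subdivision in Section 2, the bound $O(n^3+n^{2.5}m)$ holds for every sequence allowed there. The additional condition (6) of [8], which limits the rate of decrease of $v^k_{\min}$, is not needed.

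The proof consists of the factorization (5), one use of positive semi-definiteness, and a count of total variation. The algorithm differs from that of [8] in its search direction, its update rule and its neighborhood (4). The Appendix treats the original choices.

## Appendix. Mizuno's iteration

Write $\mu_k=v^k_{\min}$. The iteration of [8] keeps a positive pair $(\bar x,\bar y)$, initially $(x^0,y^0)$. Put
$$w=\sqrt{\bar x\bar y},\qquad \rho=|x^k-\bar x|/\bar x+|y^k-\bar y|/\bar y .$$
At each point $(x^k,y^k)$, it resets $(\bar x_i,\bar y_i)=(x_i^k,y_i^k)$ for every $i$ that violates
$$w_i\rho_i\le0.1\min\{w_i,\sqrt{\mu_k}\}. \tag{6}$$
It then adds to $(x^k,y^k)$ the solution of
$$\Delta y=M\Delta x,\qquad \bar x\Delta y+\bar y\Delta x=v^{k+1}-x^ky^k, \tag{7}$$
using the inverse of $M+\mathrm{diag}(\bar y/\bar x)$, maintained by rank one updates. Parts (a) and (b) below are Theorems 1 and 5 of [8].

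**Theorem 4.** *(a) Suppose that $(x^k,y^k)$ is interior, (6) holds for all $i$, $\|v^{k+1}-v^k\|_{v^k}\le0.2$, and $\|x^ky^k-v^k\|\le0.2\mu_k$. Then $(x^{k+1},y^{k+1})$ is interior and $\|x^{k+1}y^{k+1}-v^{k+1}\|\le0.2\mu_{k+1}$.*

*(b) Suppose that a $0.2$-sequence satisfies $\mu_k\le(1+\sigma/\sqrt n)\mu_{k+1}$ for all $k<m$, with a constant $\sigma>0$. Then the iteration uses $O(n^3+n^{2.5}m)$ arithmetic operations.*

*Proof:* (a) Write $(x,y)=(x^k,y^k)$. Since $\rho\le0.1e$, the arithmetic–geometric mean inequality gives $1.05^2w^2\ge xy\ge0.8v^k$. Hence $w\ge0.85\sqrt{v^k}$. Let
$$p=w\Delta x/\bar x,\qquad q=w\Delta y/\bar y,\qquad h=\sqrt{p^2+q^2}.$$
By (7), $p+q=(v^{k+1}-xy)/w$ and $p^tq=\Delta x^tM\Delta x\ge0$. Also $\|v^{k+1}-xy\|_{v^k}\le0.4$ by (1). So
$$\|h\|\le\|p+q\|\le(0.4/0.85)\sqrt{\mu_k}<0.471\sqrt{\mu_k}. \tag{8}$$
Thus $|\Delta x_i|/\bar x_i\le h_i/w_i<0.9\le x_i/\bar x_i$, and likewise for $y$. The new point is therefore interior. By (7) and (6), componentwise,
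$$|x^{k+1}y^{k+1}-v^{k+1}|=\Big|\,w\frac{x-\bar x}{\bar x}\,q+w\frac{y-\bar y}{\bar y}\,p+pq\,\Big|\le0.1\sqrt{\mu_k}\,h+\frac{h^2}2 .$$
By (8), the norm of this vector is less than $(0.0471+0.111)\mu_k<0.16\mu_k\le0.2\mu_{k+1}$.

(b) By induction, (a) applies at every step. As in Theorem 2, it suffices to show that there are $O(\sqrt n\,m)$ resets. Consider a reset of coordinate $i$ at time $l$, and let $j<l$ be the previous time it was set. At most $n\cdot m/\sqrt n$ resets have $l-j>\sqrt n$.

Suppose that $l-j\le\sqrt n$. The value $w_i$ is constant during steps $j,\dots,l-1$, and the violation of (6) gives
$$0.1\min\{w_i,\sqrt{\mu_l}\}<\sum_{k=j}^{l-1}\big(|p_i^k|+|q_i^k|\big)\le2\sum_{k=j}^{l-1}h_i^k .$$
For these $k$ we have $w_i\ge0.85\sqrt{\mu_k}$ and $\mu_k\le\exp(\sigma)\mu_l$. So the minimum on the left is at least $c\sqrt{\mu_k}$, where $c=0.85\exp(-\sigma/2)$. Hence
$$\sum_{k=j}^{l-1}h_i^k/\sqrt{\mu_k}>c/20 .$$
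Different resets use disjoint sets of pairs $(i,k)$. By (8), the sum of $h_i^k/\sqrt{\mu_k}$ over all pairs is at most $\sqrt n\,m$. There are therefore at most $20\sqrt n\,m/c$ resets of this kind. ∎

The sequence in the proof of Theorem 3 satisfies the hypothesis of (b) with $\sigma=1/9$. So the $O(n^3L)$ bound follows for the original iteration too.
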